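# Two-stage Stochastic Minimax Problems with Nonconvex-Nonconcave Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth two-stage stochastic minimax problems on compact convex sets whose second-stage game need not be convex or concave. Their KKT system is a two-stage stochastic variational inequality with a nonmonotone, possibly multivalued second stage. We show that it still has a recourse function, the homological minimax value of the second-stage game: for a nonatomic distribution, every Clarke KKT point of the resulting first-stage problem extends to a solution of the system. This value can be interchanged with an average over $N$ scenarios up to an error $O(d/N)$, where $d$ is the first-stage dimension.

Suppose in addition that the resulting first-stage function is concave in the maximizer's variable, the feasible sets are boxes, and the second stage is strongly convex-concave up to a fixed number of directions. The last condition holds for every second stage of fixed dimension. Then a sampling algorithm finds, with high probability, an $\varepsilon$-solution with a publicly randomized policy. Its cost is polynomial in $1/\varepsilon$, the dimensions and the regularity constants. With $N$ scenarios, the randomization can be removed at the price of a first-stage error of order $\min\{d,N\}^{1/2}/N$. Achieving any smaller exponent than $1/2$ is PPAD-hard.

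## 1 Introduction

We study the two-stage stochastic zero-sum game

$$
\min_{x_1\in X_1,\ \mathbf x_2:\Xi\to X_2}\ \ \max_{y_1\in Y_1,\ \mathbf y_2:\Xi\to Y_2}\ F_1(x_1,y_1)+\mathbb E\big[F_2(x_1,y_1,\mathbf x_2(\xi),\mathbf y_2(\xi),\xi)\big]. \tag{1.1}
$$

Here $\xi$ is a random vector with values in $\Xi$ and distribution $P$, the policies $\mathbf x_2,\mathbf y_2$ are measurable, and $X_i\subset\mathbb R^{n_i}$, $Y_i\subset\mathbb R^{m_i}$ are nonempty compact convex sets. We write

$$z=(x_1,y_1)\in Z=X_1\times Y_1,\qquad w=(x_2,y_2)\in W=X_2\times Y_2,\qquad d=n_1+m_1 .$$

The KKT system of (1.1) is the two-stage stochastic variational inequality (SVI)

$$
\begin{cases}
0\in J\big(\nabla F_1(z)+\mathbb E[\nabla_zF_2(z,\mathbf w(\xi),\xi)]\big)+\mathcal N_Z(z),\\
0\in J\,\nabla_wF_2(z,\mathbf w(\xi),\xi)+\mathcal N_W(\mathbf w(\xi))\quad\text{a.s.},
\end{cases}\tag{1.2}
$$

where $J$ changes the sign of the maximizer's block.

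Sun and Chen [23] introduced two-stage stochastic minimax problems with a strongly convex-strongly concave second stage. The value of the second-stage game is then a recourse function with three properties. Its gradient is the term that the second stage contributes to (1.2). It can be interchanged with the expectation. And it yields a merit function for an algorithm when the first stage is strongly concave in $y_1$. We ask whether these properties survive when the second stage has no convexity.

There are two reasons to doubt it. First, the obvious candidates for a recourse function fail. Both $\min\max$ and $\max\min$ can lead to first-stage decisions that belong to no solution of (1.2) (Example 2.2), and the interchange can fail for every distribution (Example 2.3).

Second, finding approximate KKT points of nonconvex-nonconcave games is intractable. Bernasconi and Castiglioni [4] proved PPAD-hardness on the hypercube. This was extended to quadratic objectives in [1, 5], and an exponential query lower bound was given in [6].

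Two-stage and multistage SVIs were formulated by Chen, Pong and Wets [9] and by Rockafellar and Wets [21]. Their sample average approximation (SAA) was analyzed in [10]. The globally convergent algorithms that we know of rely on monotonicity or a variant of it, as in [19, 20]. Nonconvex recourse with a single decision maker is treated in [15], where the optimal value supplies the recourse function.

Our replacement for the saddle value comes from symplectic topology. Homological minimax values of generating functions, with their duality and additivity, were studied by Viterbo [24]. Chaperon and Sikorav used them to select a Lipschitz branch among the critical values of a family of functions [8, 17]. Lemmas 3.1–3.2 and Proposition 3.1 adapt these ideas to constrained games. Taking such a value in two steps generally differs from taking it in one [25]. We show that averaging over scenarios makes the difference small.

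Our contributions are the following.

- **A recourse function.** For smooth data and nonatomic $P$, every Clarke KKT point of the first-stage problem built from the homological value extends to a solution of (1.2) (Theorem 3.1). No convexity of $F_1$ or $F_2$ is needed.

- **Interchange.** For continuous data and $N$ scenarios, the homological values of the extensive and nested forms differ by at most $\max\{n_1,m_1\}\beta/N$, where $\beta$ bounds the oscillation of $F_2$ in $w$ (Theorem 4.1). This extends the Shapley–Folkman estimates of Aubin and Ekeland [2] to games in which neither player has a convex problem.

- **An algorithm.** If the resulting first-stage function is concave in $y_1$, a sampling algorithm finds a publicly randomized $\varepsilon$-solution of (1.2) in $O(\varepsilon^{-4})$ iterations with high probability, independently of the dimensions (Theorem 5.1). On boxes, its total cost is polynomial when the second stage is strongly convex-concave up to a fixed number of directions (Theorem 5.3). Proposition 3.2 gives sufficient conditions for the concavity.

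- **The limit of tractability.** The randomization can be removed without loss when $P$ is nonatomic. For $N$ scenarios it can be removed efficiently with an error of order $\min\{d,N\}^{1/2}/N$ (Theorem 5.2). Achieving a smaller exponent is PPAD-hard, already with a scalar second stage (Theorem 5.4).

Section 2 gives examples, assumptions and definitions. Section 3 studies the recourse function, and Section 4 proves the interchange theorem. Section 5 contains the algorithm and the hardness result, and Section 6 concludes.

**Notation.** Norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $\mathcal N_S$ is the normal cone. For a Lipschitz function $\psi$, $\partial\psi$ is the Clarke subdifferential. The relative boundary of $Y$ is $\operatorname{bd}Y$. For $S=X\times Y$, $s=(x,y)\in S$ and $g=(g_x,g_y)$, put

$$\operatorname{gap}_S(s;g)=\max_{(x',y')\in S}\ \langle g_x,x-x'\rangle+\langle g_y,y'-y\rangle .$$

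Thus $s$ is a KKT point of a smooth game $F$ on $S$ exactly when $\operatorname{gap}_S(s;\nabla F(s))=0$. All chains have coefficients in the field with two elements. The facts about homology that we use are in [14, Chapter 2].

## 2 Examples, assumptions and concepts

**Example 2.1 (the model of [23]).** There the minimizer's second-stage constraints have the form $A(\xi)x_1+B(\xi)x_2\le h(\xi)$, with $B(\xi)$ of full row rank, and similarly for the maximizer. Take the slacks and the component of $x_2$ in $\ker B(\xi)$ as new variables, and do the same for $y_2$. The feasible sets become fixed, and $z$ moves into $F_2$. The saddle points are uniformly bounded [23, Lemma 3.1], so the new variables can be restricted to a box. We obtain (1.1) with $F_2$ jointly concave in $(y_1,y_2)$ and strongly convex-strongly concave in $w$.

**Example 2.2 (sequential values miss the solutions).** Let all variables range over $[-1,1]$, with no $y_1$, and let

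$$F_1=x_1^2/4,\qquad F_2=(2+x_1)\big[(x_2-y_2)^2-(x_2'-y_2')^2\big].$$

The second-stage KKT points are those with $x_2=y_2$ and $x_2'=y_2'$. Hence every solution of (1.2) has $x_1=0$. The second-stage $\min\max$ value is $2+x_1$, which gives the unique first-stage stationary point $x_1=-1$. The $\max\min$ value is $-(2+x_1)$, which gives $x_1=1$.

**Example 2.3 (sequential values do not interchange).** Let $y_1,x_2\in[-1,1]$ be the only variables, with $F_1=0$ and $F_2=(x_2-y_1)^2$. For every $P$,

$$\max_{y_1}\mathbb E\big[\min_{x_2}F_2\big]=0,\qquad \min_{\mathbf x_2}\max_{y_1}\mathbb E[F_2]=1 .$$

**Assumption 2.1.** The sets $Z$ and $W$ have diameter at most $D$. The function $F_2$ is bounded, and measurable in $\xi$. On fixed open convex neighborhoods of $Z$ and $Z\times W$, the gradients of $F_1$ and $F_2(\cdot,\cdot,\xi)$ are bounded by $M$ and $L$-Lipschitz. We set $C=MD+LD^2$.

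**Definition 2.1.** A pair $(z,\mathbf w)$ is an *$(\varepsilon_1,\varepsilon_2)$-solution* of (1.2) if

$$\operatorname{gap}_Z\big(z;\nabla F_1(z)+\mathbb E[\nabla_zF_2(z,\mathbf w(\xi),\xi)]\big)\le\varepsilon_1,\qquad \operatorname{gap}_W\big(\mathbf w(\xi);\nabla_wF_2(z,\mathbf w(\xi),\xi)\big)\le\varepsilon_2\ \text{ a.s.}$$

A point $z$ with policies $\mathbf w^1,\dots,\mathbf w^T$ is a *randomized $\varepsilon$-solution* if, with $\varepsilon_1=\varepsilon_2=\varepsilon$, each policy satisfies the second inequality, and the first holds with the expected gradient averaged over the $T$ policies.

In a randomized solution, a uniform index $\tau$ is announced to both players after the first stage, and they play the approximate KKT point $\mathbf w^\tau(\xi)$.

**Definition 2.2.** Let $X,Y$ be nonempty compact convex sets with $\dim Y=m$. The group $H_m(X\times Y,X\times\operatorname{bd}Y)$ has exactly one nonzero element. A *response* is a singular relative cycle $c$ representing this element, and $|c|$ is the union of the images of its simplices. The *homological value* of a continuous function $F$ on $X\times Y$ is

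$$\operatorname{val}F=\inf_{c\text{ a response}}\ \max_{|c|}F .$$

The graph of every continuous map $Y\to X$ carries a response. A general response can be viewed as a continuous reaction of the minimizer whose graph is allowed to fold.

We define the recourse function and the first-stage function by

$$\psi_2(z,\xi)=\operatorname{val}F_2(z,\cdot,\xi),\qquad \psi(z)=F_1(z)+\mathbb E[\psi_2(z,\xi)].$$

The next two assumptions are needed only in Section 5.

**Assumption 2.2.** For every $x_1\in X_1$, the function $\psi(x_1,\cdot)$ is concave on $Y_1$.

**Assumption 2.3.** We are given $\mu\in(0,L]$ and measurable matrices $U(\xi),V(\xi)$ of norm at most one, with $k$ rows in total, such that for all $z\in Z$ and $\xi\in\Xi$ the function

$$w\mapsto F_2(z,w,\xi)+L\|U(\xi)x_2\|^2-L\|V(\xi)y_2\|^2$$

is $\mu$-strongly convex-strongly concave on $W$.

Example 2.1 has $k=0$. Under Assumption 2.1, identity matrices always work, with $k=n_2+m_2$ and $\mu=L$.

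## 3 Properties of the recourse function

### 3.1 The homological value

Homeomorphisms of $X$ and of $Y$ do not change the value. To describe it by linear algebra, we may therefore take $X=[0,1]^n$ and $Y=[0,1]^m$.

Consider the grid of points whose coordinates have the form $j/(2\ell)$, $j=0,\dots,2\ell$. Call an $x$-coordinate *active* if $j$ is odd, and a $y$-coordinate *active* if $j$ is even. The *degree* of a grid point is its number of active coordinates. A chain is a formal sum of grid points. Let $\partial p$ be the sum of the grid points obtained by changing one active coordinate of $p$ by $\pm1/(2\ell)$.

This is the cellular chain complex of $(X\times Y,X\times\operatorname{bd}Y)$ when the $x$-axes are cut at even $j$ and the $y$-axes at odd $j$. Each grid point lies in the closed cell that it represents, and cells have sides at most $1/\ell$. In particular, the homology is one-dimensional in degree $m$ and zero in all other degrees.

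Call a cycle of degree $m$ *essential* if it is not a boundary. Define essential cocycles in the same way, using the transpose $\partial^\top$. Put

$$\operatorname{val}_\ell F=\min_{c\text{ essential cycle}}\ \max_{\operatorname{supp}c}F .$$

**Lemma 3.1.** *Let $F$ be continuous, with modulus of continuity $\omega_F$ in the maximum norm. Then*

$$\operatorname{val}_\ell F=\max_{\pi\text{ essential cocycle}}\ \min_{\operatorname{supp}\pi}F,\qquad |\operatorname{val}_\ell F-\operatorname{val}F|\le\omega_F(1/\ell).$$

*Proof.* The homologies of $\partial$ and $\partial^\top$ are dual one-dimensional spaces. So $\langle\pi,c\rangle=1$ for all essential $\pi$ and $c$, and their supports meet. This gives "$\ge$" in the first formula.

Now let $\lambda=\operatorname{val}_\ell F$ and fix an essential cycle $c$. In degree $m$, the span of the boundaries and of the grid points with $F<\lambda$ does not contain $c$. Otherwise some essential cycle would be supported in $\{F<\lambda\}$. Hence some $\pi$ vanishes on this span and has $\langle\pi,c\rangle=1$. It is an essential cocycle supported in $\{F\ge\lambda\}$.

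For the second formula, use the agreement of cellular and singular homology on subcomplexes. The union of the closed cells of an essential cycle carries a response. Conversely, the union of the closed cells that meet a response carries an essential cycle. On each closed cell, $F$ varies by at most $\omega_F(1/\ell)$. $\square$

**Lemma 3.2.** *For continuous functions on $X\times Y$, the following hold.*

*(i) The value is monotone, and $\operatorname{val}(\varphi\circ F)=\varphi(\operatorname{val}F)$ for continuous nondecreasing $\varphi$. In particular, it is 1-Lipschitz in the supremum norm.*

*(ii) The game $F^*(y,x)=-F(x,y)$, in which $y$ minimizes, has $\operatorname{val}F^*=-\operatorname{val}F$.*

*(iii) For continuous $a:X\times Y\to X$ and $b:X\times Y\to Y$,*

$$\operatorname{val}\big[F(x,b(x,y))\big]\le\operatorname{val}F\le\operatorname{val}\big[F(a(x,y),y)\big].$$

*(iv) $\max_y\min_xF\le\operatorname{val}F\le\min_x\max_yF$, with equality on the right if $F$ is concave in $y$.*

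*Proof.* Part (i) follows from the definition.

(ii) Exchanging the players exchanges active and inactive coordinates, and so transposes $\partial$. Lemma 3.1 gives $\operatorname{val}_\ell F^*=-\operatorname{val}_\ell F$. Let $\ell\to\infty$.

(iii) Since $X$ is convex, the map $(x,y)\mapsto(a(x,y),y)$ is homotopic to the identity through maps preserving $X\times\operatorname{bd}Y$. It therefore sends responses to responses, which gives the right inequality. The left one follows from (ii).

(iv) Each set $\{x\}\times Y$ carries a response. This gives the upper bound, and (ii) gives the lower bound. If $F$ is concave in $y$, then by (i) we may assume that it is strictly concave. Its maximizer $b(x)$ is then continuous, and (iii) gives $\operatorname{val}F\ge\min_xF(x,b(x))$. $\square$

By (iv), $\psi_2$ is the usual recourse function whenever the second-stage game has a saddle point.

### 3.2 KKT points and the two-stage SVI

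**Proposition 3.1.** *Let $F$ be continuously differentiable near $X\times Y$. The set $\mathcal S$ of its KKT points at which $F=\operatorname{val}F$ is nonempty. For every continuous function $g$,*

$$\limsup_{t\downarrow0}\frac{\operatorname{val}(F+tg)-\operatorname{val}F}{t}\le\max_{\mathcal S}g .$$

*Proof.* Write $w=(x,y)$, $\lambda=\operatorname{val}F$ and $\gamma(w)=\operatorname{gap}_{X\times Y}(w;\nabla F(w))$. We first show that

$$\operatorname{val}(F+t\gamma)=\lambda+o(t). \tag{3.1}$$

Fix $\eta>0$. For $s>0$, define the continuous functions

$$(a,b)=\Pi_{X\times Y}\big(w-sJ\nabla F(w)\big),\qquad A=\langle\nabla_xF,x-a\rangle,\qquad B=\langle\nabla_yF,b-y\rangle .$$

The point $(a,b)$ maximizes $\langle J\nabla F(w),w-w'\rangle-\|w-w'\|^2/(2s)$ over $w'$. Hence $A+B\ge\gamma-\eta$ everywhere when $s$ is large.

Let $H=F+tA$. Uniformly in $w$,

$$H(x+t(a-x),y)=F(w)+o(t),\qquad H(x,y+t(b-y))=F(w)+t(A+B)(w)+o(t).$$

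Lemma 3.2(iii), applied to $H$, shows that the second function has value at most that of the first. Thus $\operatorname{val}(F+t\gamma)\le\lambda+t\eta+o(t)$. Since $\gamma\ge0$ and $\eta$ is arbitrary, (3.1) follows.

Put $\rho=\gamma+|F-\lambda|$, so that $\mathcal S=\{\rho=0\}$. For $t\le1$ the function $\varphi(u)=u+t|u-\lambda|$ is nondecreasing, and $\varphi\circ(F+t\gamma)=F+t\rho+O(t^2)$. Lemma 3.2(i) and (3.1) give

$$\operatorname{val}(F+t\rho)=\lambda+o(t). \tag{3.2}$$

The left side is at least $\lambda+t\min\rho$, so $\mathcal S\ne\emptyset$.

Finally, let $\theta>\max_{\mathcal S}g$. By compactness, $g\le\theta+\Lambda\rho$ for some $\Lambda>0$. Then (3.2) gives $\operatorname{val}(F+tg)\le\lambda+t\theta+o(t)$. $\square$

Let $\mathcal S(z,\xi)$ be the set of KKT points of $F_2(z,\cdot,\xi)$ with payoff $\psi_2(z,\xi)$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds.*

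*(i) The function $\psi_2$ is $M$-Lipschitz in $z$ and measurable in $\xi$. For every $v\in\mathbb R^d$,*

$$\limsup_{t\downarrow0}\frac{\psi_2(z+tv,\xi)-\psi_2(z,\xi)}{t}\le\max_{w\in\mathcal S(z,\xi)}\langle\nabla_zF_2(z,w,\xi),v\rangle. \tag{3.3}$$

*(ii) Let $P$ be nonatomic and let $z\in Z$ satisfy $0\in J\,\partial\psi(z)+\mathcal N_Z(z)$. Then some policy with $\mathbf w(\xi)\in\mathcal S(z,\xi)$ a.s. makes $(z,\mathbf w)$ a solution of (1.2).*

*Proof.* (i) The Lipschitz property and measurability follow from Lemma 3.2(i). For (3.3), apply Proposition 3.1 with $g=\langle\nabla_zF_2(z,\cdot,\xi),v\rangle$. The Taylor remainder is $O(t^2)$ uniformly in $w$.

(ii) Denote the right side of (3.3) by $h(z,v,\xi)$. The mapping $\mathcal S(\cdot,\xi)$ has a closed graph, so $h$ is upper semicontinuous in $z$. Integrating (3.3) along short segments near $z$ shows that $h$ also bounds the Clarke directional derivative of $\psi_2(\cdot,\xi)$. By Fatou's lemma, that of $\psi$ satisfies

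$$\psi^\circ(z;v)\le\langle\nabla F_1(z),v\rangle+\mathbb E[h(z,v,\xi)].$$

The right side is the support function of

$$\Gamma=\big\{\nabla F_1(z)+\mathbb E[\nabla_zF_2(z,\mathbf w(\xi),\xi)]:\ \mathbf w\text{ a measurable selection of }\mathcal S(z,\cdot)\big\}.$$

The integral of a bounded measurable compact-valued mapping with respect to a nonatomic measure is compact and convex. Together with Filippov's selection theorem, this shows that $\Gamma$ is compact and convex; see [3, Chapter 8] for both results. Hence $\partial\psi(z)\subset\Gamma$, which proves the claim. $\square$

**Proposition 3.2.** *Suppose that Assumption 2.1 holds and $F_1$ is concave in $y_1$. Then Assumption 2.2 holds in each of the following cases.*

*(a) $F_2$ is jointly concave in $(y_1,y_2)$.*

*(b) $F_2$ does not depend on $y_1$.*

*(c) $\xi=(\xi',\zeta)$ with $\zeta\sim N(0,s^2I)$ independent of $\xi'$, and $F_2=G(x_1,Ay_1+\zeta,w,\xi')$ with $G$ being $M_0$-Lipschitz in its second argument. Moreover, $F_1$ is strongly concave in $y_1$ with modulus at least $M_0\|A\|^2/s$.*

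*Proof.* In case (a), Lemma 3.2(iv) gives $\psi_2=\min_{x_2}\max_{y_2}F_2$, a minimum of concave functions of $y_1$. Case (b) is immediate. In case (c), $u\mapsto\operatorname{val}G(x_1,u,\cdot,\xi')$ is $M_0$-Lipschitz. Its convolution with the density of $\zeta$ therefore has Hessian of norm at most $M_0/s$. $\square$

Cases (b) and (c) put no restriction on the curvature of $F_2$ in $w$. Cases (a) and (b) hold for every distribution, including empirical ones.

## 4 Sample average approximation and the interchange theorem

Given scenarios $\xi^1,\dots,\xi^N$, the extensive and nested forms of the SAA problem have objectives

$$\mathcal F_N(z,w^1,\dots,w^N)=F_1(z)+\frac1N\sum_{i=1}^NF_2(z,w^i,\xi^i),\qquad \psi_N(z)=F_1(z)+\frac1N\sum_{i=1}^N\psi_2(z,\xi^i).$$

In $\mathcal F_N$ the players' sets are $X_1\times X_2^N$ and $Y_1\times Y_2^N$. Its KKT system is (1.2) with the uniform distribution on the indices $i$.

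**Theorem 4.1.** *Let $F_1$ and each $F_2(\cdot,\cdot,\xi^i)$ be continuous. Suppose that the oscillation of $F_2(z,\cdot,\xi^i)$ on $W$ is at most $\beta$ for all $z\in Z$ and all $i$. Then*

$$-\frac{n_1\beta}{N}\le\operatorname{val}\mathcal F_N-\operatorname{val}\psi_N\le\frac{m_1\beta}{N}. \tag{4.1}$$

*If Assumption 2.1 holds and the scenarios are independent samples from $P$, then $\operatorname{val}\mathcal F_N\to\operatorname{val}\psi$ a.s.*

The proof rests on a filling lemma. It changes one scenario at a time, an idea familiar from continuous selection theorems for decomposable sets [12]. Identify $X_2$ and $Y_2$ with cubes and fix $\ell$. The grid complex of $W^N$ is the tensor product of $N$ copies of the grid complex of $W$.

**Lemma 4.1.** *Let $f_1,\dots,f_N$ be functions on the grid of $W$ with oscillation at most $\beta$, and let $f=\frac1N\sum_if_i(w^i)$.*

*(i) Some essential cycle of $W^N$ is supported in $\{f\le\frac1N\sum_i\operatorname{val}_\ell f_i\}$.*

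*(ii) Every boundary of degree $j$ supported in $\{f\le\lambda\}$ is the boundary of a chain of degree $j+1$ supported in $\{f\le\lambda+\beta/N\}$.*

*Proof.* By Lemma 3.1, choose an essential cycle $c_i$ supported in $\{f_i\le\operatorname{val}_\ell f_i\}$ and an essential cocycle $\pi_i$ supported in $\{f_i\ge\operatorname{val}_\ell f_i\}$. The cycle $\bigotimes_ic_i$ pairs to one with the cocycle $\bigotimes_i\pi_i$, which proves (i).

Define $R_ip=\langle\pi_i,p\rangle c_i$. For every grid point $p$, we have $f_i\le f_i(p)$ on the support of $R_ip$. In this sense $R_i$ does not increase $f_i$.

Moreover, $\partial R_i=R_i\partial=0$, and $R_i$ induces the identity on homology. Over a field, chain maps that agree on homology are chain homotopic. So there is a linear map $h_i$, raising the degree by one, with $I+R_i=\partial h_i+h_i\partial$. Like any linear map, it increases $f_i$ by at most $\beta$. Set

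$$h=\sum_{i=1}^NR_1\otimes\cdots\otimes R_{i-1}\otimes h_i\otimes I\otimes\cdots\otimes I .$$

Each summand increases $f$ by at most $\beta/N$, and hence so does $h$. The sum telescopes to give $\partial h+h\partial=I+\bigotimes_iR_i$. A boundary $b$ is annihilated by $\partial$ and by $\bigotimes_iR_i$. Therefore $b=\partial(hb)$. $\square$

*Proof of Theorem 4.1.* We may assume that all four sets are cubes of full dimension. Fix $\ell$ and put

$$\Psi_\ell(z)=F_1(z)+\frac1N\sum_i\operatorname{val}_\ell F_2(z,\cdot,\xi^i),\qquad\lambda=\operatorname{val}_\ell\Psi_\ell .$$

Let $c$ be an essential cycle of $Z$ supported in $\{\Psi_\ell\le\lambda\}$. Let $\omega_\ell$ be the largest change in $\mathcal F_N$ when $z$ moves between adjacent grid points.

For each grid point $p$ of $Z$ of degree $m_1-j$, $0\le j\le m_1$, we construct a chain $c_p$ of $W^N$ of degree $Nm_2+j$ such that

$$\partial c_p=b_p:=\sum_{q:\ p\in\operatorname{supp}\partial q}c_q,\qquad \mathcal F_N(p,\cdot)\le\lambda+j\Big(\frac\beta N+\omega_\ell\Big)\ \text{ on }\operatorname{supp}c_p. \tag{4.2}$$

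We set $c_q=0$ in degrees above $m_1$. For $j=0$, take the cycle from Lemma 4.1(i) with $f_i=F_2(p,\cdot,\xi^i)$ if $p\in\operatorname{supp}c$, and take $c_p=0$ otherwise.

For $j\ge1$, we claim that $b_p$ is a boundary. If $j=1$, then $\partial c=0$ shows that $b_p$ is a sum of an even number of essential cycles, hence a boundary. If $j\ge2$, then (4.2) and $\partial^2=0$ on $Z$ give $\partial b_p=0$. The degree of $b_p$ exceeds $Nm_2$, so it is again a boundary.

On the support of $b_p$ we have $\mathcal F_N(p,\cdot)\le\lambda+(j-1)(\beta/N+\omega_\ell)+\omega_\ell$. Lemma 4.1(ii) now gives $c_p$ satisfying (4.2).

The chain $\hat c=\sum_pp\otimes c_p$ satisfies $\partial\hat c=\sum_pp\otimes(b_p+\partial c_p)=0$. If $\pi'$ and $\pi$ are essential cocycles of $Z$ and $W^N$, then $\langle\pi'\otimes\pi,\hat c\rangle=\langle\pi',c\rangle=1$. So $\hat c$ is essential, and

$$\operatorname{val}_\ell\mathcal F_N\le\operatorname{val}_\ell\Psi_\ell+m_1(\beta/N+\omega_\ell).$$

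As $\ell\to\infty$, we have $\omega_\ell\to0$ and $\Psi_\ell\to\psi_N$ uniformly. Lemma 3.1 gives the upper bound in (4.1). The lower bound follows by exchanging the players and using Lemma 3.2(ii).

Under Assumption 2.1 we can take $\beta=MD$. The uniform law of large numbers [22] gives $\psi_N\to\psi$ uniformly a.s., and Lemma 3.2(i) completes the proof. $\square$

**Remark 4.1.** If $F_1$ and $F_2$ are jointly concave in the maximizer's variables, all values in (4.1) are ordinary $\min\max$ values, and (4.1) is a duality gap estimate of the type in [2].

The bound is sharp up to a factor of four. Let $N\ge m_1$, let $y_1\in[-1,1]^{m_1}$ and $x_2\in[-1,1]$ be the only variables, and let $F_1=0$. Take $F_2=1-x_2^2+2x_2(y_1)_i$ in scenario $i\le m_1$, and $F_2=0$ in the others. Then $\beta=4$, $\operatorname{val}\psi_N=0$ and $\operatorname{val}\mathcal F_N=m_1/N$.

There is no gap when the inner game has a continuous saddle point mapping, as in [23].

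**Corollary 4.1.** *Let $H$ be continuous on $Z\times W$. Suppose that $H(z,\cdot)$ has a saddle point $(x^*(z),y^*(z))$ that is continuous in $z$, with saddle value $\bar H(z)$. Then $\operatorname{val}H=\operatorname{val}\bar H$.*

*Proof.* Theorem 4.1 with $N=1$ and $F_2=0$ shows that $\bar H$ has the same value on $Z$ as on $Z\times W$. By Lemma 3.2(i) and (iii),

$$\operatorname{val}H\le\operatorname{val}\big[H(z,x^*(z),y_2)\big]\le\operatorname{val}\bar H\le\operatorname{val}\big[H(z,x_2,y^*(z))\big]\le\operatorname{val}H.\qquad\square$$

## 5 A descent algorithm for the two-stage SVI

At a given $z$, the algorithm tries to mix second-stage KKT points so as to satisfy the first line of (1.2). If it fails, it obtains a direction of descent that is valid for all these points at once, as in Goldstein's method [13]. By (3.3), this direction is also valid for $\psi$.

Let $0<\varepsilon\le C$ and $\alpha\in(0,1)$. Put $r=\varepsilon/(56C)$, choose $\delta\in(0,r]$, and set

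$$\sigma=\frac{\varepsilon}{8D^2},\quad t=\frac{\varepsilon\delta^2}{32C},\quad K=\Big\lfloor\frac{256C^2}{\varepsilon^2\delta^2}\Big\rfloor+1,\quad T=\Big\lceil\frac{512C^2}{\varepsilon^2}\log\frac{4K}\alpha\Big\rceil .$$

In the algorithm and in Sections 5.1–5.2, we abbreviate $(x_1,y_1)$ to $(x,y)$. Fix $y^0\in Y_1$ and define

$$\psi^\sigma(x,y)=\psi(x,y)-\frac\sigma2\|y-y^0\|^2,\qquad\Phi(x)=\max_{y\in Y_1}\psi^\sigma(x,y).$$

Under Assumption 2.2, the maximizer $\hat y(x)$ is unique.

For each $(z,\xi)$ we use a finite list of *candidates* in $W$, measurable in $\xi$, with the following property.

> **(N)** If $\tilde z\in Z$ and $\|\tilde z-z\|\le3\delta D$, then every KKT point of $F_2(\tilde z,\cdot,\xi)$ lies within distance $rD$ of a candidate.

A fixed $rD$-net of $W$ satisfies (N) with $\delta=r$. Let $\mathcal A(z,\xi)$ be the set of candidates $w$ with $\operatorname{gap}_W(w;\nabla_wF_2(z,w,\xi))\le\varepsilon$. A candidate supplied by (N) has gap at most $4rLD^2+rMD\le\varepsilon$, so it belongs to $\mathcal A(z,\xi)$. In particular, this set is nonempty.

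**Algorithm 1.** Start from any $x\in X_1$ and repeat the following steps, at most $K$ times.

1. Find $y\in Y_1$ with $\|y-\hat y(x)\|\le\delta D$. Put $z=(x,y)$ and $z^1=z$. For $z'=(x',y')$, write $u(z')=(x-x',\,y'-y)$.
2. For $\tau=1,\dots,T$, let $\mathbf w^\tau(\xi)$ be the first element of $\mathcal A(z,\xi)$ that minimizes $\langle\nabla_zF_2(z,w,\xi),u(z^\tau)\rangle$. Draw a new sample $\xi^\tau$ and set
$$g^\tau=\nabla F_1(z)+\nabla_zF_2(z,\mathbf w^\tau(\xi^\tau),\xi^\tau),\qquad z^{\tau+1}=\Pi_Z\Big(z^\tau-\frac{D}{2M\sqrt T}\,Jg^\tau\Big).$$
3. Let $\hat g=\frac1T\sum_\tau g^\tau$. If $\operatorname{gap}_Z(z;\hat g)\le7\varepsilon/8$, return $z$ and $\mathbf w^1,\dots,\mathbf w^T$.
4. Otherwise let $(x',y')=\frac1T\sum_{\tau\le T}z^\tau$ and replace $x$ by $x+t(x'-x)$.

Each policy $\mathbf w^\tau$ is stored through the vectors $z$ and $z^\tau$. In case (b) of Proposition 3.2, Step 1 involves only $F_1$. The algorithm then never computes a homological value, and topology enters only in its analysis.

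### 5.1 The key estimates

At the current point $z$, define the concave function

$$\phi(z')=\langle\nabla F_1(z),u(z')\rangle+\mathbb E\Big[\min_{w\in\mathcal A(z,\xi)}\langle\nabla_zF_2(z,w,\xi),u(z')\rangle\Big].$$

**Lemma 5.1.** *Under Assumption 2.1, the following holds in each iteration with conditional probability at least $1-\alpha/K$. If the algorithm stops, its output is a randomized $\varepsilon$-solution. Otherwise the point in Step 4 satisfies $\phi(x',y')\ge\varepsilon/2$.*

*Proof.* Step 2 is online gradient ascent for the affine functions $\langle g^\tau,u(\cdot)\rangle$, whose gradients have norm at most $2M$. The regret bound of [26] gives

$$\operatorname{gap}_Z(z;\hat g)\le\frac1T\sum_\tau\langle g^\tau,u(z^\tau)\rangle+\frac{2MD}{\sqrt T},$$

and the last term is at most $\varepsilon/8$.

Let $\bar g^\tau$ be the conditional mean of $g^\tau$ given the past, and let $\bar g=\frac1T\sum_\tau\bar g^\tau$. Then $\langle\bar g^\tau,u(z^\tau)\rangle=\phi(z^\tau)$, and $\bar g$ is the averaged expected gradient of the $T$ policies.

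A Hilbert-space martingale with $T$ increments bounded by $b$ has norm above $s$ with probability at most $2e^{-s^2/(2Tb^2)}$ [18]. We apply this twice, using $\|g^\tau-\bar g^\tau\|\le2M$. With probability at least $1-\alpha/K$,

$$D\|\hat g-\bar g\|\le\frac\varepsilon8,\qquad\frac1T\sum_\tau\langle g^\tau-\bar g^\tau,u(z^\tau)\rangle\le\frac\varepsilon8 .$$

If the algorithm stops, the first inequality gives $\operatorname{gap}_Z(z;\bar g)\le\varepsilon$. Otherwise $\frac1T\sum_\tau\phi(z^\tau)\ge5\varepsilon/8$, and concavity of $\phi$ finishes the proof. $\square$

**Lemma 5.2.** *Suppose that Assumptions 2.1–2.2 hold, $z$ is as in Step 1, and $z'=(x',y')\in Z$ satisfies $\phi(z')\ge\varepsilon/2$. Then $x^+=x+t(x'-x)$ satisfies $\Phi(x^+)\le\Phi(x)-t\varepsilon/4$.*

*Proof.* Let $y^+=\hat y(x^+)$. Add the strong concavity inequalities at the maximizers $y^+$ and $\hat y(x)$. Since $\psi$ is $2M$-Lipschitz,

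$$\sigma\|y^+-\hat y(x)\|^2\le4M\|x^+-x\|\le4Ct=\sigma\delta^2D^2 .$$

Hence $\|y^+-y\|\le2\delta D$.

Consider the segment in $Z$ from $z^-=(x,\,y^++t(y'-y^+))$ to $z^+=(x^+,y^+)$. It lies within distance $3\delta D$ of $z$. We have $z^+-z^-=tv$, where

$$v=(x'-x,\ y^+-y')=-u(z')+(0,\,y^+-y),\qquad\|v\|\le D .$$

Fix $\xi$ and a point $\tilde z$ of the segment. By (3.3), the upper derivative of $\psi_2(\cdot,\xi)$ at $\tilde z$ along $v$ is at most $\langle\nabla_zF_2(\tilde z,\tilde w,\xi),v\rangle$ for some KKT point $\tilde w$ at $\tilde z$. By (N), some element of $\mathcal A(z,\xi)$ is within $rD$ of $\tilde w$. The derivative is therefore at most

$$-\min_{w\in\mathcal A(z,\xi)}\langle\nabla_zF_2(z,w,\xi),u(z')\rangle+2rMD+4rLD^2 .$$

Similarly, $\langle\nabla F_1(\tilde z),v\rangle\le-\langle\nabla F_1(z),u(z')\rangle+2rMD+3rLD^2$. The quadratic term of $\psi^\sigma$ contributes at most $\sigma D^2$. Integrating along the segment and taking expectations, we get

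$$\psi^\sigma(z^+)-\psi^\sigma(z^-)\le t\big(-\phi(z')+7rC+\sigma D^2\big)\le-t\varepsilon/4 .$$

Finally, $\psi^\sigma(z^+)=\Phi(x^+)$ and $\psi^\sigma(z^-)\le\Phi(x)$. $\square$

### 5.2 Global convergence and removal of the randomization

**Theorem 5.1.** *Under Assumptions 2.1–2.2 and (N), Algorithm 1 returns a randomized $\varepsilon$-solution of (1.2) with probability at least $1-\alpha$. For $\delta=r$, it performs $O((C/\varepsilon)^4)$ iterations, with an absolute implied constant.*

*Proof.* With probability at least $1-\alpha$, the conclusion of Lemma 5.1 holds in every iteration. The oscillation of $\Phi$ is at most $2MD\le2C$. By Lemma 5.2, Step 4 is then reached at most $8C/(t\varepsilon)<K$ times. So the algorithm stops in Step 3. $\square$

The next statement uses the classical purification and rounding arguments of [7, 11].

**Theorem 5.2.** *Suppose that Assumption 2.1 holds and that $z,\mathbf w^1,\dots,\mathbf w^T$ form a randomized $\varepsilon$-solution.*

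*(i) If $P$ is nonatomic, then $(z,\mathbf w)$ is an $(\varepsilon,\varepsilon)$-solution for some policy $\mathbf w$.*

*(ii) If $P$ is uniform on $N$ scenarios, then some policy $\mathbf w$ makes $(z,\mathbf w)$ an*

$$\Big(\varepsilon+\frac{MD\min\{d,N\}^{1/2}}{N},\ \varepsilon\Big)\text{-solution}. \tag{5.1}$$

*Given the points $\mathbf w^\tau(\xi^i)$ and their gradients, it can be selected in a number of operations polynomial in $d$, $N$ and $T$.*

*Proof.* Write $G_\tau(\xi)=\nabla_zF_2(z,\mathbf w^\tau(\xi),\xi)$.

(i) By [11], there is a measurable partition $\Xi_1,\dots,\Xi_T$ with $\mathbb E[1_{\Xi_\tau}G_\tau]=\mathbb E[G_\tau]/T$ for every $\tau$. Let $\mathbf w=\mathbf w^\tau$ on $\Xi_\tau$.

(ii) Consider the weights $p_{i\tau}\ge0$ that satisfy $\sum_\tau p_{i\tau}=1$ for all $i$ and give $\sum_{i,\tau}p_{i\tau}G_\tau(\xi^i)$ the same value as the weights $1/T$. These are $N+d$ equations, so Gaussian elimination finds such weights with at most $N+d$ positive entries. Then at most $\min\{d,N\}$ scenarios have more than one positive weight.

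Round these scenarios one at a time. Choosing $\tau$ with probability $p_{i\tau}$ increases the squared error of the mean gradient by at most $M^2/N^2$ in expectation, so the best choice does no worse. The final error has norm at most $M\min\{d,N\}^{1/2}/N$. It changes the first-stage gap by at most $D$ times this amount. $\square$

### 5.3 A polynomial implementation

We count arithmetic operations, samples, and evaluations of $F_1$, $F_2$ and their gradients.

**Theorem 5.3.** *Fix $k$. Suppose that Assumptions 2.1–2.3 hold and that $X_1,Y_1,X_2,Y_2$ are boxes. With probability at least $1-\alpha$, a randomized $\varepsilon$-solution of (1.2) can be computed at a cost polynomial in*

$$d,\qquad n_2+m_2,\qquad C/\varepsilon,\qquad L/\mu,\qquad\log(1/\alpha).$$

*Each of its policies can be evaluated at such a cost. If $P$ is uniform on $N$ scenarios, a solution of accuracy (5.1) can be computed at a cost polynomial in these quantities and $N$.*

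*Proof.* By Theorems 5.1–5.2, it suffices to construct the candidates and to implement Step 1. Fix $\xi$. Let $S\subset\mathbb R^k$ be a cube of side $2D$ containing all vectors $(Ux_2,Vy_2)$ with $w\in W$. For $s=(s_1,s_2)\in S$, put

$$H_z(w,s)=F_2(z,w,\xi)+L\|Ux_2-s_1\|^2-L\|Vy_2-s_2\|^2 .$$

As a game in $w$, this has a $\mu$-strongly monotone and $3L$-Lipschitz operator. Projected gradient descent-ascent converges linearly to its unique saddle point $w(z,s)$, at a rate determined by $L/\mu$. Strong monotonicity also gives

$$\|w(z,s)-w(\tilde z,\tilde s)\|\le\frac L\mu\big(\|z-\tilde z\|+2\|s-\tilde s\|\big). \tag{5.2}$$

*The candidates.* A KKT point $\tilde w$ of $F_2(\tilde z,\cdot,\xi)$ equals $w(\tilde z,\tilde s)$ for $\tilde s=(U\tilde x_2,V\tilde y_2)$. Take $\delta=r\mu/(6L)$. For each $s$ in a $\delta D$-net of $S$, compute $w(z,s)$ to accuracy $rD/6$. By (5.2), these points satisfy (N). For fixed $k$ there are $O(\delta^{-k})$ of them.

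*Evaluation of $\psi_2$.* Regard $H_z$ as a game in which $(x_2,s_1)$ minimizes and $(y_2,s_2)$ maximizes. Eliminating $s$ at its saddle point gives $F_2(z,\cdot,\xi)$. Eliminating $w$ gives $\bar H_z(s)=H_z(w(z,s),s)$. Two applications of Corollary 4.1 show that

$$\psi_2(z,\xi)=\operatorname{val}H_z=\operatorname{val}\bar H_z .$$

The function $\bar H_z$ has $k$ variables and Lipschitz constant $O(LD)$. By Lemma 3.1, $\operatorname{val}_\ell\bar H_z$ approximates $\psi_2$ within $O(C/\ell)$. To compute it, sort the $(2\ell+1)^k$ grid values and test each sublevel set for an essential cycle by Gaussian elimination. Errors in the grid values change the result by at most the largest error. Thus $\psi_2$ can be evaluated to accuracy $\eta$ at a cost that depends polynomially on $C/\eta$.

*Step 1.* It suffices to maximize $\psi^\sigma(x_1,\cdot)$ within $\sigma\delta^2D^2/2=\varepsilon\delta^2/16$. Rescale $Y_1$ to the unit cube, on which this function is concave and $3C$-Lipschitz.

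Its average over cubes of half-width $h$ is concave on $[h,1-h]^{m_1}$. Maximizing this average instead loses $O(Ch\sqrt{m_1})$. Each partial derivative of the average is the expectation of a central difference quotient with step $h$, taken at a random point and scenario. Evaluating $\psi_2$ to accuracy $\eta$ gives a stochastic gradient of norm $O(\sqrt{m_1}(C+\eta/h))$ and bias at most $\sqrt{m_1}\,\eta/h$.

Choose first $h$ and then $\eta/C$ inverse polynomially small. Projected stochastic gradient ascent [16] then reaches the required accuracy in polynomially many steps, with failure probability at most $\alpha/K$. Replacing $\alpha$ by $\alpha/2$ throughout completes the proof. $\square$

### 5.4 The exponent in (5.1) cannot be lowered

We use the following result [5]; see also [1]. There is a constant $\kappa\in\mathbb N$ for which this problem is PPAD-hard: given a quadratic polynomial $f(x,y)$ with rational coefficients in $[-1,1]$, find a point of $[0,1]^s\times[0,1]^s$ at which the game $f$ has gap at most $s^{-\kappa}$.

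**Theorem 5.4.** *Fix $\eta\in(0,1/2)$. For $N$ equally likely scenarios and polynomially bounded $1/\varepsilon$, it is PPAD-hard to compute an*

$$\Big(\varepsilon+\frac{MD\min\{d,N\}^{1/2-\eta}}{N},\ \varepsilon\Big)\text{-solution}.$$

*This holds for quadratic $F_1,F_2$ on boxes with $m_1=n_2=0$ and $m_2=1$, satisfying Assumptions 2.1–2.3 with $k=1$, $M=L=\mu=3$ and $D=3\sqrt d$.*

*Proof.* Given $f$, set $G=7s$ and $\lambda=s^{-\kappa}/(10sG^2)$. On $[-1,2]^{2s}$, each partial derivative of $f$ is bounded by $G$ and is $G$-Lipschitz in the maximum norm. Choose a polynomially bounded integer $Q$ such that $d=2sQ$ satisfies $d^\eta\ge36s/\lambda^2$. Take any polynomially bounded $N\ge d$, and let $\varepsilon=Q\lambda^2/(2N)$.

The first-stage minimizer controls $Q$ blocks $(x^q,p^q)\in[0,1]^s\times[-1,2]^s$, and

$$F_1=\frac\lambda N\sum_{q=1}^Qf(x^q,p^q).$$

For each coordinate $p^q_j$ there is one scenario, in which $F_2=\frac12(y_2-p^q_j)^2$ with $y_2\in[0,1]$. In the remaining scenarios $F_2=0$. These data satisfy the assumptions with the stated constants.

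The permitted first-stage gap is $\varepsilon+9d^{1-\eta}/N\le Q\lambda^2/N$. On a box, the gap is a sum of nonnegative coordinate contributions. So some block $(x,p)$ contributes at most $\lambda^2/N$. Let $y_j$ be the decision in the scenario of $p_j$, and put $a_j=\lambda\,\partial_{p_j}f(x,p)+p_j-y_j$. Since $\varepsilon\le\lambda^2$, for all $x',y'\in[0,1]$ and $p'\in[-1,2]$ we have

$$\partial_{x_j}f(x,p)(x_j-x')\le\lambda,\qquad a_j(p_j-p')\le\lambda^2,\qquad(y_j-p_j)(y'-y_j)\le\lambda^2 .$$

If $a_j>0$, then $p_j>y_j-\lambda G\ge-1/2$, and we take $p'=-1$. If $a_j<0$, then $p_j<3/2$, and we take $p'=2$. In both cases $|a_j|\le2\lambda^2$. It follows that $|p_j-y_j|\le2\lambda G$ and

$$\partial_{p_j}f(x,p)(y'-y_j)=\lambda^{-1}(a_j+y_j-p_j)(y'-y_j)\le3\lambda .$$

Replacing $p$ by $y$ changes each partial derivative by at most $2\lambda G^2$. The gap of $f$ at $(x,y)$ is therefore at most $2s(3\lambda+2\lambda G^2)\le s^{-\kappa}$. $\square$

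**Remark 5.1.** Neither structural hypothesis of Theorem 5.3 can simply be dropped. Without Assumption 2.2, the choice $F_2=0$ gives the hard problem of [5]. Without a bound on $k$, that problem can be placed in the second stage.

The zero-sum structure is also needed for the recourse function to exist. Suppose that a second-stage player minimizes $(y_2-a(\xi)^\top x_1)^2$ over a large interval, while the first-stage player pays $y_2\,b(\xi)^\top x_1$. The resulting first-stage operator is $\mathbb E[b(\xi)a(\xi)^\top]x_1$. This is an arbitrary linear map and need not be a gradient.

## 6 Conclusion

A smooth zero-sum second stage on compact convex sets has a recourse function even without convexity. Its derivatives are controlled by second-stage KKT points, and it can be interchanged with scenario averages up to $O(d/N)$. When the first-stage function is concave in $y_1$, it gives a merit function for the nonmonotone SVI (1.2). On boxes and under Assumption 2.3 with fixed $k$, this leads to a polynomial algorithm. For $N$ scenarios, the exponent $1/2$ in its error for pure policies is the smallest that avoids PPAD-hardness.

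The computed points satisfy first-order conditions and need not be local saddle points, which may fail to exist. We have not optimized the degree of the polynomial in Theorem 5.3. Our algorithm also requires a smooth $F_1$, so it does not cover the nonsmooth first-stage terms allowed in [23].

## References

1. I. Anagnostides, I. Panageas, T. Sandholm, J. Yan: The computational complexity of team zero-sum games. arXiv:2606.16139 (2026)
2. J.-P. Aubin, I. Ekeland: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. 1, 225–245 (1976)
3. J.-P. Aubin, H. Frankowska: Set-Valued Analysis. Birkhäuser (1990)
4. M. Bernasconi, M. Castiglioni: The complexity of min-max optimization with product constraints. arXiv:2602.04665 (2026)
5. M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender: The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000 (2026)
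6. M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender: Min-max optimization requires exponentially many queries. arXiv:2605.13806 (2026)
7. J.W.S. Cassels: Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem. Math. Proc. Cambridge Philos. Soc. 78, 433–436 (1975)
8. M. Chaperon: Lois de conservation et géométrie symplectique. C. R. Acad. Sci. Paris Sér. I 312, 345–348 (1991)
9. X. Chen, T.K. Pong, R.J-B Wets: Two-stage stochastic variational inequalities: an ERM-solution procedure. Math. Program. 165, 71–111 (2017)
10. X. Chen, A. Shapiro, H. Sun: Convergence analysis of sample average approximation of two-stage stochastic generalized equations. SIAM J. Optim. 29, 135–161 (2019)
11. A. Dvoretzky, A. Wald, J. Wolfowitz: Relations among certain ranges of vector measures. Pacific J. Math. 1, 59–74 (1951)
12. A. Fryszkowski: Continuous selections for a class of non-convex multivalued maps. Studia Math. 76, 163–174 (1983)
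13. A.A. Goldstein: Optimization of Lipschitz continuous functions. Math. Program. 13, 14–22 (1977)
14. A. Hatcher: Algebraic Topology. Cambridge University Press (2002)
15. H. Li, Y. Cui: A decomposition algorithm for two-stage stochastic programs with nonconvex recourse functions. SIAM J. Optim. 34, 306–335 (2024)
16. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19, 1574–1609 (2009)
17. G.P. Paternain, L. Polterovich, K.F. Siburg: Boundary rigidity for Lagrangian submanifolds, non-removable intersections, and Aubry–Mather theory. Mosc. Math. J. 3, 593–619 (2003)
18. I. Pinelis: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679–1706 (1994)
19. R.T. Rockafellar: Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. Set-Valued Var. Anal. 27, 863–893 (2019)
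20. R.T. Rockafellar, J. Sun: Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. Math. Program. 174, 453–471 (2019)
21. R.T. Rockafellar, R.J-B Wets: Stochastic variational inequalities: single-stage to multistage. Math. Program. 165, 331–360 (2017)
22. A. Shapiro, D. Dentcheva, A. Ruszczyński: Lectures on Stochastic Programming: Modeling and Theory, 3rd edn. SIAM (2021)
23. H. Sun, X. Chen: Solutions of two-stage stochastic minimax problems. arXiv:2511.03339 (2025)
24. C. Viterbo: Symplectic topology as the geometry of generating functions. Math. Ann. 292, 685–710 (1992)
25. Q. Wei: Viscosity solution of the Hamilton–Jacobi equation by a limiting minimax method. Nonlinearity 27, 17–41 (2014)
26. M. Zinkevich: Online convex programming and generalized infinitesimal gradient ascent. Proceedings of ICML, 928–936 (2003)
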